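\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Long-Tail Generalization Error of Neural Networks\\ with and without Mutual Angular Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping hidden units at large mutual angles is believed to help a neural network (NN) in three ways: (1) it should learn weak, long-tail patterns; (2) it should avoid redundant units; (3) its units should be individually meaningful. Existing bounds do not show that diversity achieves anything that weight decay cannot. We prove that it does, for one-hidden-layer ReLU networks of unrestricted width on Gaussian inputs in $\R^d$. When all angles of the target and of the learner are at least $\theta$, a sample of size $\tilde O(kd/\theta^3)$ reveals the $k$ strongest units of the target, up to an error set by the noise and the remaining tail. If the $j$-th output weight decays like $j^{-\beta}$, the generalization error from $n$ noiseless samples is $\tilde O((d/n)^{2\beta-1})$, and this exponent is optimal. Without the angular constraint, the error on such a target is $\tilde\Omega((d/n)^{4(\beta+1)/3})$ for every strength of weight decay, when $\beta>7/2$ and $d\ll n\le d^{4/3}$. Diversity therefore changes the exponent of the learning curve. With noisy labels, it also improves the rate at which a hidden unit is identified from no better than $n^{-1/3}$ to $n^{-1/2}$, up to logarithms.
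\end{abstract}

\section{Introduction}
A latent variable model explains data through a collection of components, each meant to represent one pattern. In a neural network the components are the hidden units. The patterns behind real data differ greatly in strength, and a learner may spend many almost identical components on the strong ones while overlooking the weak ones.

Diversity-promoting regularization was introduced against this tendency \cite{zou,xie15kdd}. It is expected to (1) capture the long tail of a power law, (2) give compact models, and (3) give interpretable components. Xie, Deng and Xing \cite{xie15} began its theoretical study for NNs. They considered networks with $m$ hidden units at pairwise angles at least $\theta$. They proved an upper bound on the estimation error that decreases in $\theta$, and an upper bound on the approximation error that increases in $\theta$.

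That analysis leaves the motivating question open. Its estimation bound is at best of order $\sqrt{m/n}$, and it concerns neither the long tail nor the learned units. Moreover, upper bounds alone cannot show that diversity helps. This requires a lower bound for the same learner with the angular constraint removed.

In this paper we prove both kinds of bounds. The main insight is that weight decay charges only $s^2$ for splitting a unit into two copies at angle $s$, and a wide network uses such cheap splits to memorize samples. The angular constraint forbids them. Once they are forbidden, the network behaves like a sparse linear model with a well-conditioned design, although it may still have exponentially many units.

Our contributions are the following.
\begin{itemize}
\item We prove a width-independent oracle inequality for diverse networks, for both the generalization error and the hidden units. The sample size is nearly linear in the number of parameters to be recovered. The target may be overcomplete, with output weights of any signs and magnitudes (Theorem~\ref{thm:main}).
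\item We show that the resulting noiseless rate for power-law targets is optimal (Theorem~\ref{thm:opt}).
\item We show that weight decay alone, however it is tuned, is polynomially worse, both in generalization error (Theorem~\ref{thm:wd}) and in identifying hidden units (Theorem~\ref{thm:cube}).
\end{itemize}

Section 2 defines the two learners, and Section 3 contains the theorems and their proofs. Earlier work is discussed in Section 4, and Section 5 concludes.

\section{Neural Networks with and without Diversity}

\subsection{Diverse Networks}
Let $h(t)=\max(0,t)$ and $h_w(x)=h(w\cdot x)$, where $w,x\in\R^d$ and $d\ge2$. A \emph{network} is a finite list of units $(\alpha_j,w_j)$ with $\alpha_j\ne0$ and $|w_j|=1$. Its output and its norm are
\[
f=\sum_j\alpha_jh_{w_j},\qquad R(f)=\sum_j|\alpha_j| .
\]
Since $h$ is homogeneous, $R$ is the usual weight decay penalty after each unit is optimally rescaled \cite{neyshabur}.

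As in \cite{xie15}, we compare units by the non-obtuse angle $\rho(u,w)=\arccos|u\cdot w|$, which is a metric on lines. Let $\F_\theta$ be the set of networks, of any width, with $\rho(w_i,w_j)\ge\theta$ for all $i\neq j$. Thus $\F_0$ contains all networks. The constraint is not a hidden restriction to small width, since $\F_{\pi/3}$ contains networks with $e^{\Omega(d)}$ units.

To compare two networks unit by unit, we match some units of one with distinct units of the other. A matched pair $(\alpha,w)$, $(\alpha',u)$ costs
\[
|\alpha-\alpha'|+\min(|\alpha|,|\alpha'|)\,\rho(u,w),
\]
and an unmatched unit $(\alpha,w)$ costs $|\alpha|$. We write $D(f,g)$ for the least total cost.

\subsection{Two Learners}
Let $\hat L(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2$. For $\lambda>0$ consider
\begin{equation}\label{eq:est}
\min_{f\in\F_\theta}\ \hat L(f)+2\lambda R(f).
\end{equation}
For $\lambda=0$ we understand \eqref{eq:est} as minimizing $R(f)$ subject to $\hat L(f)=0$. We call a minimizer a \emph{MAR-NN} if $\theta>0$, and a \emph{WD-NN} (weight decay only) if $\theta=0$. The lower bound on angles is the form of mutual angular regularization analyzed in \cite{xie15}.

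Minimizers exist whenever the problem is feasible, by compactness. Indeed, the width is bounded when $\theta>0$, and $n+1$ units suffice when $\theta=0$ by Carath\'eodory's theorem.

\section{Generalization Error Analysis}
We first bound the error of the MAR-NN and show that its noiseless rate is optimal. We then prove lower bounds for the WD-NN.

\subsection{Setup}
\begin{itemize}
\item Inputs: $x_1,\dots,x_n$ are i.i.d.\ $N(0,I_d)$, with $n\ge3$. The standard basis is $e_1,\dots,e_d$.
\item Responses: $y_i=g(x_i)+\xi_i$, where the $\xi_i$ are i.i.d.\ $N(0,\sigma^2)$, independent of the inputs, and $\sigma\ge0$.
\item Target: $g=\sum_j\alpha_jh_{w_j}$ with $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Its tail is $T_k=\sum_{j>k}|\alpha_j|$.
\item Norms: $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(N(0,I_d))$. Their empirical versions, which average over the sample, carry a subscript $n$.
\item Generalization error: $L(f)=\E(f(x)-y)^2$. The estimation error is $L(f)-L(g)=\|f-g\|^2$.
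\item Constants: $\ell=\log n$. The positive constants $c,C$ may change between lines, and are absolute unless stated otherwise. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$.
\end{itemize}

\subsection{Estimation Error with Diversity}

\begin{thm}\label{thm:main}
There are constants $C,C'$ such that the following holds with probability at least $1-C/n$, simultaneously for all $\theta\in(0,\pi/2]$, all targets $g\in\F_\theta$ and all integers $k\geq 1$ with
\begin{equation}\label{eq:n}
n\ge C\ell^6\,kd/\theta^3 .
\end{equation}
Every MAR-NN $\hat f$ with $\lambda=C'\sigma\sqrt{d\ell/n}$ satisfies
\begin{align}
\|\hat f-g\|^2&\le C\Big(\ell^3\frac{\sigma^2kd}{\theta^3n}+\sigma\sqrt{\frac{d\ell}{n}}\;T_k+\ell^4\frac dn\,T_k^2\Big),\label{eq:risk}\\
D(\hat f,g)&\le C\Big(\ell^{5/2}\frac{\sigma k}{\theta^3}\sqrt{\frac dn}+T_k\Big).\label{eq:units}
\end{align}
\end{thm}

Neither the width of the learner nor that of the target appears, and the learner does not know $k$. By \eqref{eq:units}, the learned units are interpretable: every target unit with $|\alpha_j|\ge2D(\hat f,g)$ has its own learned unit within angle $2D(\hat f,g)/|\alpha_j|$. If $\sigma=0$ and $g$ has $k$ units, then $\hat f=g$ and $\hat f$ has exactly $k$ units, however weak some of them are.

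\begin{cor}\label{cor:power}
Fix $\theta>0$ and $\beta>1$. Assume \eqref{eq:n} for $k=1$, and $\sigma^2d\le n$. On the event of Theorem~\ref{thm:main}, for all $g\in\F_\theta$ with $|\alpha_j|\le j^{-\beta}$,
\[
L(\hat f)-L(g)=\tilde O\Big((d/n)^{2\beta-1}+(\sigma^2d/n)^{1-\frac1{2\beta}}\Big).
\]
\end{cor}
\begin{proof}
We have $T_k\le k^{1-\beta}/(\beta-1)$. Use \eqref{eq:risk} with the largest $k$ that satisfies both \eqref{eq:n} and $k^{2\beta}\sigma^2d\le n$.
\end{proof}

\subsubsection{Proof}
The proof has three ingredients: a probe that detects the units near a given line, a deterministic inequality between diverse networks, and a sampling lemma. Throughout, $n$ is larger than a constant.

\begin{lemma}\label{lem:probe}
Fix $A\ge3$, and let $a\in[1/n,1/4]$. There are an even function $\psi$, a number $b\in(0,a/2]$, and a continuous decreasing function $Q$ on $[0,\pi/2]$ with $Q(0)=1$ and $Q(\pi/2)=0$, with the following properties. Put $P_w(x)=\psi(w\cdot x)$. For all unit vectors $u,w$:
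\begin{enumerate}
\item[(i)] $\ip{P_w}{h_u}=Q(\rho(u,w))$, $\ \E P_w=0$, and $\|P_w\|\le C_A\,\ell\,a^{-3/2}$;
\item[(ii)] $Q\le n^{-A}$ and $|Q'|\le n^{-A}$ on $[a,\pi/2)$, and $-Q'\ge c/b$ on $[b/4,2b]$;
\item[(iii)] $|\ip{P_w}{P_u}|\le n^{-A}$ if $\rho(u,w)\ge2a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta^2$ be a large multiple of $\ell$, depending on $A$. Put $M=\zeta/a$, $b=1/M$, $\kappa=e^{-\zeta^2/2}$ and
\[
\psi_0(t)=a^{-1}e^{-(a^{-2}-1)t^2/2}\,(\cos Mt-\kappa).
\]
The factor before the bracket is the density of $N(0,a^2)$ relative to $N(0,1)$, and it is at most $1/a$. Hence, for $Z\sim N(0,1)$, we have $\E\psi_0(Z)^2\le4/a$ and
\[
\chi(\omega):=\E[\psi_0(Z)\cos\omega Z]=\tfrac12e^{-a^2(\omega-M)^2/2}\big(1-e^{-a^2M\omega}\big)^2\ge0 .
\]
In particular $\E\psi_0(Z)=0$.

Let $I=\int_0^\infty\chi(\omega)\omega^{-2}d\omega$, and let $\mu$ be the probability measure on $(0,\infty)$ with density $\chi(\omega)/(I\omega^2)$. Integrating over $[M,M+1/a]$ gives $1/I\le CaM^2=C\zeta^2/a$. Using $1-e^{-y}\le\min(1,y)$, we obtain
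\begin{equation}\label{eq:mu}
\mu\big((0,M/2]\big)\le C\zeta^5e^{-\zeta^2/8},\qquad \mu\big([2M,\infty)\big)\le Ce^{-\zeta^2/2}.
\end{equation}

Set $\psi=-\pi\psi_0/I$, which has the required mean and norm. As $\psi$ is even, $\ip{P_w}{h_u}=\frac12\E[P_w|u\cdot x|]$. Let $\phi=\rho(u,w)$ and use $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$. This gives
\[
\ip{P_w}{h_u}=\frac1I\int_0^\infty\chi(t\cos\phi)\,e^{-t^2\sin^2\phi/2}\,\frac{dt}{t^2}
=\cos\phi\int e^{-\omega^2\tan^2\phi/2}\,d\mu(\omega)=:Q(\phi),
\]
which proves (i).

For $0<\phi<\pi/2$,
\[
-Q'(\phi)=\int\Big(\sin\phi+\frac{\omega^2\tan^2\phi}{\sin\phi}\Big)e^{-\omega^2\tan^2\phi/2}\,d\mu(\omega).
\]
If $\phi\ge a$, both $Q$ and $|Q'|$ are at most $(C/a)\int e^{-\omega^2a^2/4}d\mu$. By \eqref{eq:mu} this is at most $Cn\zeta^5e^{-\zeta^2/16}\le n^{-A}$. If $\phi\in[b/4,2b]$, the integrand is at least $cM$ for $\omega\in[M/2,2M]$, a set of $\mu$-measure at least $1/2$. This proves (ii).

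For (iii), put $t=u\cdot w$, so that $1\pm t\ge a^2$. Multiply the law of $x$ by the two density factors in $\psi_0(w\cdot x)\psi_0(u\cdot x)$. The result has mass at most $a^{-2}$ and is proportional to a centered Gaussian law. Under that law, $(w\pm u)\cdot x$ has variance
\[
\frac{2(1\pm t)}{1+(a^{-2}-1)(1\pm t)}\ge a^2 .
\]
So the mean of $\cos(Mw\cdot x)\cos(Mu\cdot x)$ lies in $[0,\kappa]$. The three other terms of the product each contain a factor $\kappa$. Therefore $|\ip{P_w}{P_u}|\le4\pi^2\kappa/(aI)^2\le n^{-A}$.
\end{proof}

The next lemma is the only place where the diversity of the learner is used. Its essential feature is that the left side is linear in the angular errors.

\begin{lemma}\label{lem:key}
Let $f,f^*\in\F_\theta$, where $f^*$ has at most $k\le n$ units and $\theta\ge8/n$. For an absolute constant $C_1$ and every network $r$,
\[
D(f,f^*)\le C_1\big(R(f)-R(f^*)\big)+CR(r)+\Lambda\|f-f^*-r\|,\qquad \Lambda=C\ell\sqrt{k/\theta^3}.
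\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:probe} with $A=3$ and $a=\theta/8$. Let $(\alpha_j,w_j)$ be the units of $f^*$. Since $f\in\F_\theta$, at most one unit $(\alpha_j',u_j)$ of $f$ has $\phi_j:=\rho(u_j,w_j)\le b/2$. If there is none, put $\alpha_j'=0$ and $u_j=w_j$. Let $U$ be the sum of the absolute output weights of the other units of $f$, and put
\[
X=\sum_j|\alpha_j'-\alpha_j|,\qquad Y=\sum_j|\alpha_j'|\phi_j,\qquad E=\sum_j|\alpha_j'|\big(1-Q(\phi_j)\big).
\]
Then $D(f,f^*)\le S:=U+X+Y$.

On a great circle through $w_j$ and $\pm u_j$, let $w_j^+$ and $w_j^-$ be the two points at distance $b$ from $w_j$. Label them so that $\rho(u_j,w_j^\pm)=b\mp\phi_j$.

Consider any sum $P=\sum_j\epsilon_jP_{z_j}$ with $|\epsilon_j|\le1$ and $z_j\in\{w_j,w_j^+,w_j^-\}$. The centers $z_j$ have mutual angles at least $7a$, so any line is within angle $a$ of at most one of them. With $\eta=n^{-2}$, Lemma~\ref{lem:probe} gives
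\begin{equation}\label{eq:Pbd}
\|P\|\le C\ell\sqrt{k/\theta^3},\qquad |\ip{P}{h_u}|\le\max_jQ(\rho(u,z_j))+\eta\quad(|u|=1).
\end{equation}
For $i\neq j$, part (ii) also gives
\[
|\ip{P_{z_i}}{\alpha_j'h_{u_j}-\alpha_jh_{w_j}}|\le n^{-3}\big(|\alpha_j'-\alpha_j|+|\alpha_j'|\phi_j\big).
\]
Consequently
\begin{equation}\label{eq:test}
\Big|\ip{P}{f-f^*}-\sum_j\epsilon_j\big[\alpha_j'Q(\rho(u_j,z_j))-\alpha_jQ(\rho(w_j,z_j))\big]\Big|\le qU+\eta S .
\end{equation}
Here $q=1$ in general, and we may take $q=Q(b/2)\le1-c$ if $z_j=w_j$ for all $j$.

We apply \eqref{eq:test} to
\[
P_1=\sum_j\sgn(\alpha_j)P_{w_j},\qquad P_2=\sum_j\sgn(\alpha_j'-\alpha_j)P_{w_j},
\]
and to the two halves of $P_3=\sum_j\sgn(\alpha_j')(P_{w_j^+}-P_{w_j^-})$. For $P_3$ the terms containing $\alpha_j$ cancel, and $Q(b-\phi_j)-Q(b+\phi_j)\ge c\phi_j$. We obtain
\begin{align*}
E+cU&\le R(f)-R(f^*)-\ip{P_1}{f-f^*}+\eta S,\\
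X&\le\ip{P_2}{f-f^*}+E+U+\eta S,\\
cY&\le\ip{P_3}{f-f^*}+2U+2\eta S .
\end{align*}
The last two lines give $S\le C(E+U)+\ip{P_2+P_3/c}{f-f^*}+C\eta S$. Insert the first line and absorb the terms in $\eta S$. This yields
\[
S\le C_1\big(R(f)-R(f^*)\big)+\ip{\bar P}{f-f^*},
\]
where $\bar P$ is a combination of $P_1,P_2,P_3$ with bounded coefficients. Finally, \eqref{eq:Pbd} gives $\ip{\bar P}{f-f^*-r}\le\Lambda\|f-f^*-r\|$ and $\ip{\bar P}{r}\le CR(r)$.
\end{proof}

To pass to a finite sample, call $x\mapsto\mathbf 1[z\cdot x>0]\,v\cdot x$ an \emph{atom} if $z\in\R^d$ and $|v|=1$. Let $\|F\|_\A$ be the infimum of the total mass over all representations of $F$ as a mixture of atoms. By integrating along the segment from $w$ to $u$, we get
\begin{equation}\label{eq:atoms}
\|h_u-h_w\|_\A\le|u-w|\qquad(u,w\in\R^d).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $n\ge Cd$ and $B=\sqrt{8\ell}$. With probability at least $1-C/n$, for all unit vectors $v$ and all $F$ with $\|F\|_\A<\infty$:
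\begin{enumerate}
\item[(a)] $\|v\cdot x\|_n\le2$ and $\sum_i(|v\cdot x_i|-B)_+^2\le Cd\ell$;
\item[(b)] $\|F\|\le2\|F\|_n+\varepsilon\|F\|_\A$, where $\varepsilon=C\ell^2\sqrt{d/n}$;
\item[(c)] $|\ip{\xi}{F}_n|\le\lambda_0\|F\|_\A$, where $\lambda_0=C\sigma\sqrt{d\ell/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is the standard bound on the operator norm of a Gaussian matrix. For $Z\sim N(0,1)$,
\begin{equation}\label{eq:mgf}
\E e^{(|Z|-B)_+^2/4}\le1+e^{-B^2/4}\,\E e^{Z^2/4}\le1+2n^{-2}.
\end{equation}
So for fixed $v$ the sum exceeds $t$ with probability at most $2e^{-t/4}$. Take a union bound over a $1/n$-net of the sphere, of size at most $(3n)^d$. The first claim extends the bound to all $v$.

(b) We use Theorem 1 of Srebro, Sridharan and Tewari \cite{sst} for the squared loss, in the following form. Suppose a class of functions is bounded by $B$ and has Rademacher complexity at most $\mathcal R$ on every set of $n$ points. Then, with probability at least $1-1/n$, all its members satisfy
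\[
\|F\|^2\le2\|F\|_n^2+C(\ell^3\mathcal R^2+B^2\ell/n).
\]

Clip each atom to $[-B,B]$. The subgraph of a clipped atom is a fixed Boolean combination of boundedly many halfspaces, so these functions have pseudo-dimension $O(d)$. Dudley's entropy bound gives $\mathcal R\le CB\sqrt{d/n}$ for them, and hence for their mixtures of mass one.

Let $F$ be a mixture of atoms of mass one, and let $\bar F$ be the same mixture of the clipped atoms. The cited theorem gives $\|\bar F\|\le\sqrt2\|\bar F\|_n+C\ell^2\sqrt{d/n}$. Moreover $\|F-\bar F\|\le3/n$ by \eqref{eq:mgf}, and $\|F-\bar F\|_n\le C\sqrt{d\ell/n}$ by (a). The claim follows by homogeneity.

(c) Condition on inputs satisfying (a). By Sauer's lemma there are at most $(n+1)^d$ sets of the form $J=\{i:z\cdot x_i>0\}$. For each of them, $\sum_{i\in J}\xi_ix_i$ is a Gaussian vector with covariance at most $4\sigma^2nI_d$. By a union bound, all these vectors have length at most $C\sigma\sqrt{nd\ell}$. This proves the claim for atoms, and hence for mixtures.
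\end{proof}

We can now prove Theorem~\ref{thm:main}. Work on the event of Lemma~\ref{lem:sample}, which does not depend on $\theta$, $g$ or $k$. Write $g=f^*+r$, where $f^*$ consists of the first $k$ units (or all units, if there are fewer), so that $R(r)=T_k$. Put
\[
\Delta=\hat f-g,\qquad V=R(\hat f)-R(g),\qquad G=D(\hat f,f^*)+T_k+2\|\Delta\| .
\]

The even part $(h_u+h_{-u})/2$ of a unit depends only on its line. So by \eqref{eq:atoms}, the even part of $\Delta$ has $\A$-norm at most $D(\hat f,f^*)+T_k$. The odd part of $\Delta$ is a linear function $v\cdot x=h_v-h_{-v}$ with $|v|\le\|\Delta\|$. Hence $\|\Delta\|_\A\le G$. Also $D(\hat f,g)\le G$.

Lemma~\ref{lem:key} and Lemma~\ref{lem:sample}(b) give
\begin{equation}\label{eq:two}
G\le C_1V+CT_k+(\Lambda+2)\|\Delta\|,\qquad \|\Delta\|\le2\|\Delta\|_n+\varepsilon G .
\end{equation}
By \eqref{eq:n} we have $(\Lambda+2)\varepsilon\le1/2$, and therefore
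\begin{equation}\label{eq:G}
G\le2C_1V+C\big(T_k+\Lambda\|\Delta\|_n\big).
\end{equation}

If $\sigma=0$, then $\|\Delta\|_n=0$ and $V\le0$. So $G\le CT_k$ and $\|\Delta\|\le C\varepsilon T_k$, as claimed.

If $\sigma>0$, take $\lambda=4C_1\lambda_0$. Comparing $\hat f$ with $g$ in \eqref{eq:est} gives
\begin{equation}\label{eq:basic}
\|\Delta\|_n^2+2\lambda V\le2\ip{\xi}{\Delta}_n\le2\lambda_0G .
\end{equation}
Bounding $V$ from below by \eqref{eq:G}, we get $\|\Delta\|_n^2+2\lambda_0G\le C\lambda_0(T_k+\Lambda\|\Delta\|_n)$. It follows that
\[
\|\Delta\|_n^2\le C(\lambda_0T_k+\lambda_0^2\Lambda^2),\qquad G\le C(T_k+\lambda_0\Lambda^2).
\]
The second bound gives \eqref{eq:units}. By \eqref{eq:two} and $\varepsilon\Lambda\le1$, we have $\|\Delta\|^2\le C(\lambda_0^2\Lambda^2+\lambda_0T_k+\varepsilon^2T_k^2)$, which is \eqref{eq:risk}. \qed

\subsubsection{Extensions}
\paragraph{Targets That Are Not Diverse}
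Suppose $y_i=g_0(x_i)+\xi_i$ for an arbitrary function $g_0$, and $\sigma>0$. Take any $g\in\F_\theta$ and put $\delta=\|g-g_0\|_n$. Since $\|\hat f-g_0\|_n^2\ge\frac12\|\Delta\|_n^2-\delta^2$, inequality \eqref{eq:basic} becomes
\[
\tfrac12\|\Delta\|_n^2+2\lambda V\le2\delta^2+2\lambda_0G .
\]
Thus \eqref{eq:risk} and \eqref{eq:units} hold with $T_k$ replaced by $T_k+\delta^2/\lambda$. For $\delta^2\le\sigma^2/\ell^3$, this adds $C\delta^2$ to \eqref{eq:risk}. We obtain a fast-rate form of the tradeoff described in \cite{xie15}. The first estimation term falls like $\theta^{-3}$, while the best approximation error $\delta^2$ can only grow with $\theta$.

\subsection{Optimality}
The guarantee of Corollary~\ref{cor:power} holds for all targets at once. In the noiseless case, no learner has such a guarantee with a better exponent.

\begin{thm}\label{thm:opt}
Let $\beta>1$ and $d\le n\le cd^2$. For any inputs $x_1,\dots,x_n$, there are $g,g'\in\F_{\pi/3}$, both with $|\alpha_j|\le j^{-\beta}$, which agree on all the inputs and satisfy
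\[
\|g-g'\|^2\ge c_\beta\,\ell^{-2}(d/n)^{2\beta-1}.
\]
\end{thm}
\begin{proof}
Let $H$ be the span of the last $\lfloor d/2\rfloor$ basis vectors, and let $k=2\lceil(n+1)/\dim H\rceil$. Then $k\le Cn/d\le d/2$.

Take a generic subspace of $H^k$ of dimension $n+1$. By counting dimensions, none of its nonzero elements $z=(z_1,\dots,z_k)$ has $k/2$ zero blocks. So the $(k/2)$-th largest of the lengths $|z_j|$, denoted $t(z)$, is positive and continuous on the unit sphere of this subspace. Define
\[
v_j=\frac{z_j}{4\max(|z_j|,t(z))},\qquad w_j(z)=\sqrt{1-|v_j|^2}\,e_j+v_j,\qquad g_z=k^{-\beta}\sum_{j\le k}h_{w_j(z)} .
\]
Directions with different indices have inner product at most $1/16$ in absolute value, so $g_z\in\F_{\pi/3}$.

By the Borsuk--Ulam theorem, there is a $z$ for which $g_z$ and $g_{-z}$ agree on the $n$ inputs. At least $k/2$ indices have $|v_j|=1/4$. For each of them, $w_j(z)$ has angle at least $1/2$ with every unit of $g_{-z}$. Thus $D(g_z,g_{-z})\ge k^{1-\beta}/4$. Since $R(g_z)=R(g_{-z})$, Lemma~\ref{lem:key} gives $\|g_z-g_{-z}\|\ge ck^{1/2-\beta}/\ell$.
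\end{proof}

\subsection{Estimation Error without Diversity}
We now remove the angular constraint from the learner and change nothing else. Both lower bounds hold for all $\lambda$ simultaneously, so they cover every method of tuning weight decay.

\begin{thm}\label{thm:wd}
Let $\beta>7/2$, $\sigma=0$ and $g=\sum_{j=1}^d(-1)^jj^{-\beta}h_{e_j}$. There are constants $c,C$ depending only on $\beta$ such that, if $C\ell^6\le n/d\le d^{1/3}$, the following holds with probability at least $1-C/n$. For every $\lambda\ge0$, every WD-NN $\hat f$ satisfies
\[
L(\hat f)\ge c\,\ell^{-8}\,(d/n)^{4(\beta+1)/3}.
\]
\end{thm}

This target lies in $\F_\theta$ for every $\theta\le\pi/2$. By Corollary~\ref{cor:power}, any fixed $\theta>0$ therefore lowers the generalization error by a factor $\tilde\Omega\big((n/d)^{(2\beta-7)/3}\big)$.

The second separation persists as $n\to\infty$, and it already occurs for one target unit $g=h_w$. Here we measure the error of $f=\sum_j\alpha_jh_{u_j}$ by
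\[
W(f)=\Big|\sum_j\alpha_j-1\Big|+\sum_j|\alpha_j|\,|u_j-w| .
\]
Unlike $D$, this does not penalize exact copies of the correct unit.

\begin{thm}\label{thm:cube}
Fix $d\ge2$, $\sigma>0$, $\theta\in(0,\pi/2]$ and $g=h_w$ with $|w|=1$. With probability tending to one as $n\to\infty$, the MAR-NN of Theorem~\ref{thm:main} has $W=O(\ell^{5/2}n^{-1/2})$, whereas every WD-NN, for every $\lambda\ge0$, has $W\ge\ell^{-2}n^{-1/3}$.
\end{thm}

\subsubsection{Proof}
Both theorems rest on the fact that a WD-NN cannot be improved by splitting one of its units. A split adds to the network a multiple of the tent function
\[
\tau_{u,v}(x):=\tfrac12\big(h_{u+v}(x)+h_{u-v}(x)\big)-h_u(x)=\tfrac12\big(|v\cdot x|-|u\cdot x|\big)_+ .
\]

\begin{lemma}\label{lem:split}
For every WD-NN $\hat f$ there is a $p\in\R^n$ with $y-\hat f=\lambda p$ on the sample, such that for all $v\in\R^d$ and all units $(\alpha,u)$ of $\hat f$,
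\[
|\ip{p}{h_v}_n|\le|v|,\qquad \ip{p}{h_u}_n=\sgn\alpha,\qquad \sgn(\alpha)\,\ip{p}{\tau_{u,v}}_n\le|v|^2/2 .
\]
\end{lemma}
\begin{proof}
For $\lambda>0$, the first two relations are the optimality conditions for adding a unit and for changing an output weight.

For $\lambda=0$, $R(\hat f)$ is the norm of $y$ whose unit ball is the convex hull of the vectors $\pm(h_v(x_i))_{i\le n}$ with $|v|=1$. Take a norming functional $p$ for $y$. It satisfies the first relation, and $\ip{p}{\hat f}_n=R(\hat f)$ forces the second.

The third relation follows from the first two, because $\frac12(|u+v|+|u-v|)\le\sqrt{1+|v|^2}\le1+|v|^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wd}]
We show that learning many tail units forces $\|p\|_n$ to be large, while locating the leading units accurately forces it to be small.

Write $N=n/d$, $\alpha_j=(-1)^jj^{-\beta}$ and $\Delta=\hat f-g$. Comparison with $g$ in \eqref{eq:est} gives $R(\hat f)\le R(g)\le2$. Set
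\[
K=\big\lceil N^{\frac23+\frac2{2\beta-1}}\big\rceil,\qquad k=2\big\lceil C_2N/\sqrt K\big\rceil,\qquad s=\frac{c_2}{N\ell^2},\qquad t_0=\frac{10^{-5}}{N\ell},
\]
where $C_2$ is a large constant and $c_2$ is a small one. The assumptions give $4K\le d$, $k\le N$ and $s\ge1/n$. Let $g_K=\sum_{K<j\le4K}\alpha_jh_{e_j}$.

With probability at least $1-C/n$, Lemma~\ref{lem:sample}(a) and the following four properties hold.
\begin{enumerate}
\item[(E1)] For all $i,j$ we have $|x_i|\le2\sqrt d$ and $|e_j\cdot x_i|\le s\sqrt d$. For each $j$, at most $2nt_0$ inputs have $|e_j\cdot x_i|\le t_0$.
\item[(E2)] $\|g_K\|_n\le CK^{1/2-\beta}$.
\item[(E3)] $\big\|\min_{j\in J}|e_j\cdot x|\big\|_n\le C/k$ for all $J\subset\{1,\dots,k\}$ with $|J|\ge k/4$.
\item[(E4)] $\big|\sum_ib_ix_i\big|\ge\frac14\sqrt d\,|b|-9\sqrt\ell\,\sum_i|b_i|$ for all $b\in\R^n$.
\end{enumerate}
Property (E1) follows from Gaussian and binomial tail bounds, since $s\sqrt d\ge c_2\sqrt N/\ell^2$ exceeds a large multiple of $\sqrt\ell$.

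Properties (E2) and (E3) follow from Gaussian concentration: if $F$ is $1$-Lipschitz, then $\|F\|_n\le\|F\|+t/\sqrt n$ with probability at least $1-e^{-t^2/2}$. For (E2), the Lipschitz constant and the standard deviation of $g_K$ are at most $K^{1/2-\beta}$. Its mean is at most $K^{-\beta}$ in absolute value, because the signs alternate. For (E3), the minimum is $1$-Lipschitz and exceeds $t$ with probability at most $e^{-ckt}$. A union bound over the $2^k$ sets adds $C\sqrt{(k+\ell)/n}\le C/k$.

Property (E4) is Theorem 1 of Raskutti, Wainwright and Yu \cite{rwy} for a $d\times n$ standard Gaussian matrix. It fails with probability at most $Ce^{-cd}$.

Suppose now that, for a small constant $c$,
\begin{equation}\label{eq:contra}
\|\Delta\|^2\le c\,\min\big(K^{1-2\beta},\ k^{1-2\beta}s^3\ell^{-2}\big).
\end{equation}
The minimum is of order $\ell^{-8}N^{-4(\beta+1)/3}$, so it suffices to reach a contradiction.

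\emph{Step 1: $p$ is large.} Let $H$ be the fourth Hermite polynomial, scaled so that $\ip{H(e_j\cdot x)}{h_u}=(e_j\cdot u)^4$ for unit $u$. This is possible because the fourth Hermite coefficient of $h$ is nonzero. The function $P=\sum_{j\le4K}(-1)^jH(e_j\cdot x)$ has $|\ip{P}{h_u}|\le1$ and $\|P\|\le C\sqrt K$. Hence
\[
R(\hat f)\ge\ip{P}{\hat f}\ge\sum_{j\le4K}j^{-\beta}-C\sqrt K\,\|\Delta\| .
\]
On the other hand, Lemma~\ref{lem:split} and $\ip{p}{g-\hat f}_n=\lambda\|p\|_n^2\ge0$ give
\[
R(\hat f)=\ip{p}{\hat f}_n\le\ip{p}{g}_n\le\sum_{j\le K}j^{-\beta}+\ip{p}{g_K}_n+\sum_{j>4K}j^{-\beta}.
\]
We have $\sum_{K<j\le4K}j^{-\beta}\ge2^{-\beta}K^{1-\beta}$, while $\sum_{j>4K}j^{-\beta}\le\frac142^{-\beta}K^{1-\beta}$. With \eqref{eq:contra}, this gives $\ip{p}{g_K}_n\ge cK^{1-\beta}$. By (E2),
\begin{equation}\label{eq:plarge}
\|p\|_n\ge c\sqrt K .
\end{equation}

\emph{Step 2: most leading units are located.} Call $j\le k$ \emph{located} if $\hat f$ has a unit of sign $(-1)^j$ whose direction $u_j$ satisfies $\rho(u_j,e_j)<s$. Let $J_0$ be the set of the other indices $j\le k$.

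Use Lemma~\ref{lem:probe} with $a=s$ and $A=\beta+1$, and let $P=\sum_{j\in J_0}(-1)^jP_{e_j}$. Then $\ip{P}{g}\ge|J_0|k^{-\beta}$. Since $Q\ge0$, units of the wrong sign contribute nonpositively, so
\[
\ip{P}{\hat f}\le|J_0|\,n^{-A}R(\hat f)\le\tfrac12|J_0|k^{-\beta}.
\]
The summands of $P$ are independent and centered, so $\|P\|\le C\sqrt{|J_0|}\,\ell s^{-3/2}$. By Cauchy--Schwarz and \eqref{eq:contra}, $|J_0|\le k/4$. Thus at least $k/4$ indices of each parity are located.

\emph{Step 3: a located unit can memorize any single sample.} We claim that for each located $j$ and each $i\le n$,
\begin{equation}\label{eq:memo}
(-1)^jp_i\le196\,N\big(|u_j\cdot x_i|+s\big).
\end{equation}
Put $u=u_j$ and $t=|u\cdot x_i|+s$. Write $\pm u=e_j+s_jq_j$ with $|q_j|=1$ and $0\le s_j\le s$. By (E1), $t\le4s\sqrt d$. Let
\[
S=\{i\}\cup\{l:|u\cdot x_l|\le504\,s\sqrt\ell\}.
\]
By Lemma~\ref{lem:sample}(a), for a large constant $C_3$, at most $10^{-5}d/\ell$ inputs have $|q_j\cdot x_l|>C_3\ell$. Every other $l\in S\setminus\{i\}$ has $|e_j\cdot x_l|\le s(504\sqrt\ell+C_3\ell)\le t_0$, provided $c_2$ is small. So (E1) gives $|S|\le10^{-4}d/\ell$.

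By Cauchy--Schwarz on $S$, property (E4) now implies
\[
\Big|\sum_lb_lx_l\Big|+9\sqrt\ell\sum_{l\notin S}|b_l|\ \ge\ \Big(\frac14-\frac9{100}\Big)\sqrt d\,|b|\ \ge\ \frac{\sqrt d}7\,b_i\qquad(b\in\R^n).
\]
The left side is the support function of the compact convex set
\[
\Big\{(v\cdot x_l+z_l)_{l\le n}:\ |v|\le1,\ \ z_l=0\text{ for }l\in S,\ \ |z_l|\le9\sqrt\ell\text{ for }l\notin S\Big\}.
\]
So this set contains $\sqrt d/7$ times the $i$-th basis vector of $\R^n$. After scaling, we get a vector $v$ with $|v|\le14t/\sqrt d$ and
\[
v\cdot x_i=2t,\qquad v\cdot x_l=0\quad(l\in S\setminus\{i\}),\qquad |v\cdot x_l|\le126\,t\sqrt{\ell/d}\le504\,s\sqrt\ell\quad(l\notin S).
\]
Hence $\tau_{u,v}(x_i)\ge t/2$, and $\tau_{u,v}$ vanishes at every other input. Lemma~\ref{lem:split} gives $(-1)^jp_i\,\tau_{u,v}(x_i)/n\le98t^2/d$, which implies \eqref{eq:memo}.

\emph{Step 4: $p$ is small.} Let $J$ be the set of located indices of one parity. For every $i$,
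\[
\min_{j\in J}|u_j\cdot x_i|\le\min_{j\in J}|e_j\cdot x_i|+sB+s\Big(\sum_{j\in J}\big(|q_j\cdot x_i|-B\big)_+^2\Big)^{1/2}.
\]
By (E3), Lemma~\ref{lem:sample}(a) and $k\le N$, the right side has empirical norm at most $C/k+Cs\sqrt\ell\le C/k$. In \eqref{eq:memo}, the even indices bound the positive part of $p$ and the odd indices bound its negative part. Therefore
\[
\|p\|_n\le CN/k\le C\sqrt K/C_2 .
\]
For $C_2$ large, this contradicts \eqref{eq:plarge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Constants may now depend on $d$, $\sigma$ and $\theta$. All statements hold with probability tending to one, unless a probability is given.

For the MAR-NN, Theorem~\ref{thm:main} with $k=1$ gives $D(\hat f,g)=O(\ell^{5/2}n^{-1/2})$ and $\|\hat f-g\|\to0$. So the target unit is matched. Its partner is close to $w$ rather than to $-w$, because $\|h_w-h_{-w}\|=1$. Hence $W(\hat f)\le CD(\hat f,g)$.

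Now suppose that a WD-NN has $W(\hat f)\le\eta:=\ell^{-2}n^{-1/3}$, and let $\Delta=\hat f-g$. By \eqref{eq:atoms} we have $\|\Delta\|_\A\le\eta$. So $\|\Delta\|_n\le2\eta$ and $|\Delta(x)|\le\eta|x|$. Since $\|\xi\|_n\to\sigma$, the network does not interpolate. Thus $\lambda>0$ and $\lambda p=\xi-\Delta$.

The positive output weights sum to at least $1/2$, so some positive unit has a direction $u$ with $|u-w|\le2\eta$. Lemmas~\ref{lem:sample} and~\ref{lem:split} give
\[
\lambda=\ip{\xi-\Delta}{h_u}_n\le\lambda_0+4\eta\le5\eta .
\]

Fix a unit vector $e\perp w$ and a deterministic scale $s\in[n^{-1/3},\ell^{1/2}n^{-1/3}]$. All inputs have length at most $\Gamma=C\sqrt\ell$. On the sample, every $\tau_{u',se}$ with $|u'-w|\le2\eta$ is at most $s\Gamma$ and vanishes outside the slab $|w\cdot x|\le2s\Gamma$. This slab contains at most $Cns\Gamma$ inputs. Lemma~\ref{lem:split} therefore gives
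\[
\ip{\xi}{\tau_{u,se}}_n\le\lambda s^2/2+\ip{\Delta}{\tau_{u,se}}_n\le C\eta s^2\ell^{3/2}.
\]

For all such $u'$ we also have $\|\tau_{u',se}-\tau_{w,se}\|_n\le C\eta\Gamma\sqrt{s\Gamma}$. Condition on the inputs, and take a Gaussian union bound over an $n^{-2}$-net of these $u'$. This gives
\[
\sup_{u'}\big|\ip{\xi}{\tau_{u',se}-\tau_{w,se}}_n\big|\le C\eta\,\ell^{5/4}\sqrt{s/n}+C\Gamma n^{-2}.
\]
Both of the last two bounds are $o(s^{3/2}/\sqrt n)$. So the existence of $\hat f$ implies
\begin{equation}\label{eq:Z}
Z_s:=\sqrt n\,s^{-3/2}\ip{\xi}{\tau_{w,se}}_n\le o(1).
\end{equation}

Fix an integer $J$ and use the scales $s_j=\ell^{j/(2J)}n^{-1/3}$ for $j=1,\dots,J$. Direct integration gives, for $s<s'$,
\[
\E\tau_{w,se}^2=(c_0+o(1))s^3,\qquad \E\tau_{w,se}^4\le Cs^5,\qquad \E\tau_{w,se}\tau_{w,s'e}\le Cs^2s',
\]
with $c_0>0$. Given the inputs, $(Z_{s_j})_{j\le J}$ is a centered Gaussian vector. Since $ns_j\to\infty$ and $s_{j+1}/s_j\to\infty$, the inequalities of Chebyshev and Markov show that its covariance converges in probability to $c_0\sigma^2I_J$. Hence \eqref{eq:Z} holds at all $J$ scales with probability at most $2^{-J}+o(1)$. As $J$ is arbitrary, the probability that such an $\hat f$ exists tends to zero.
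\end{proof}

\section{Related Works}

\subsection{Diversity-Promoting Regularization}
Repulsive priors and angular penalties for latent variable models appear in \cite{zou,xie15kdd}, and hyperspherical energy was proposed for NNs in \cite{liu}. The generalization analyses in \cite{xie15,xie15long} use the angles to bound the size of the network output. Xie, Liang and Song \cite{xls} use diversity to bound the training loss at points with small gradient. These works give upper bounds. We know of no earlier proof that an angular constraint improves a rate over optimally tuned weight decay.

\subsection{Generalization and Recovery for Wide Networks}
Norm-based bounds \cite{neyshabur,bach} do not depend on the width, but they involve the whole norm $R(g)$ where Theorem~\ref{thm:main} involves only the tail $T_k$.

The closest recovery results concern weight decay alone. Akiyama and Suzuki \cite{akiyama} recover orthogonal units with positive output weights from polynomially many samples. Wang, Hua, Cand\`es and Pilanci \cite{wang} find sharp thresholds for single-unit models, and give asymptotic results and deterministic conditions for several units. Del Grande, Brune and Carioni \cite{delgrande} study the sparsity of minimizers through dual certificates. Chistikov, Englert and Lazi\'c \cite{chistikov} show that a minimum-norm interpolant of one unit need not be that unit.

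Zhou, Ge and Jin \cite{zhou} use test functions to analyze the population loss near a target with separated units. Orthogonal targets with power-law output weights are studied for stochastic gradient descent in \cite{ren}. Splitting units is used as a descent step in \cite{splitting}.

\subsection{Sparse Recovery and Empirical Processes}
Our proofs borrow several ideas from this literature. Error bounds in terms of a best $k$-term tail originate in compressed sensing \cite{crt}, and the last step in the proof of Theorem~\ref{thm:main} is the usual Lasso argument \cite{brt}. The three test functions in Lemma~\ref{lem:key} are modeled on the certificates used in super-resolution \cite{cfg,tbr}.

Gribonval, Blanchard, Keriven and Traonmilin \cite{gribonval} observed that the difference of two separated mixtures decomposes into pairs. From this they derived instance optimality for random Fourier sketches of size about $k^2d$, with the number $k$ of components prescribed. Lemma~\ref{lem:key} uses the same pairing. Here the number of units is unrestricted, and the sample size is nearly linear in $k$.

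Lemma~\ref{lem:sample}(b) rests on \cite{sst}, and the use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \cite{dhm}. The competition between a rough noise process and a parabola in Theorem~\ref{thm:cube} is familiar from cube root asymptotics \cite{kp}.

\section{Conclusions}
For wide ReLU networks on Gaussian inputs, a lower bound on the mutual angles delivers the benefits for which it was proposed. It recovers the leading units from a nearly parametric number of samples, and it learns a noiseless power-law tail at the optimal rate. Without it, both the learning curve and the identification of units can be polynomially slower.

The results have limits. They concern global minimizers with one hidden layer, and they provide no efficient algorithm. They treat the hard angular constraint, not the mean-minus-variance penalty used to encourage it. The comparison is with weight decay at unrestricted width, and the gap in generalization error is proved only for noiseless labels and $\beta>7/2$. Whether a gap exists for smaller $\beta$, and for deep networks, remains open.

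\end{document}
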